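# Minimax Windows for Averaging Stochastic Algorithms with Symmetric Jacobian: the variance in the worst direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average of a stochastic algorithm over a moving window of length $t$ has asymptotic covariance $A^{-1}\Sigma A^{-1}/t$ plus a correction. We ask how large this correction can be, direction by direction, and which weights control it best. We consider Chen's truncated algorithm in dimension $d\ge2$, with gains of order $n^{-\alpha}$, $1/2<\alpha<1$, under the hypotheses of its functional central limit theorem. The Jacobian $A$ is symmetric with spectrum in $[\lambda,L]$, and the noise covariance $\Sigma$ has condition number at most $\kappa$.

For every choice of weights, we compute exactly the largest ratio of the asymptotic variance to $A^{-1}\Sigma A^{-1}$, over all such problems and all directions. The minimax window is unique and explicit, and its density is an inverted catenary. When $L=\infty$ and $\kappa$ is large, equal weights guarantee efficiency in every direction only for $t\gg\kappa/\lambda$, whereas the catenary does so for $t\gg\sqrt\kappa/\lambda$.

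We also obtain exact finite-sample formulas for the stationary linear Gaussian recursion with constant gain $1/L$. There the catenary is minimax among all estimators built from $m$ consecutive iterates, up to a factor $1-m/\lfloor d/2\rfloor$.

**Key words:** stochastic approximation, Chen's procedure, moving window, weighted averaging, Kantorovich inequality, minimax estimation.

## 1 Introduction

Averaging makes a stochastic algorithm efficient without any knowledge of the Jacobian $A$ at the target. Polyak and Juditsky [10] showed that the mean of the iterates has asymptotic covariance $S=A^{-1}\Sigma A^{-1}$, where $\Sigma$ is the noise covariance. Kushner and Yang [6] (see also [7]) showed that it is enough to average over a window in which the gains sum to $t$. The normalised covariance is then $S/t+O(t^{-2})$.

Lelong [8] extended this result to the randomly truncated algorithm of Chen and Zhu [2]. For symmetric $A$ he obtained the complete expression

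$$
\hat V=\frac St+\frac{A^{-2}(e^{-At}-I)V+VA^{-2}(e^{-At}-I)}{t^2},\qquad AV+VA=\Sigma. \tag{1}
$$

If $A$ and $\Sigma$ commute, the last term is negative definite, so $S/t$ is a safe bound for every $t$. Otherwise this term is a symmetrised product of non-commuting matrices and need not have a sign. Some linear functionals of the target may then be estimated much less accurately than $S/t$ suggests. How large can this loss be, and are equal weights the best protection against it?

The existing results on the choice of weights concern other criteria.

- For a fixed problem and a horizon tending to infinity, regular weights multiply $S$ by a scalar, which is smallest for equal weights. See Wei, Zhu and Wu [14], who also find the best finite-sample weights in a scalar model.
- Hagedorn and Jarre [4] optimise the weights for the norm of the error. Sharp bounds on the excess risk of tail averages are given in [5, 15]. These quadratic criteria do not detect the loss studied here (Remark 2).
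- Mou et al. [9] bound the error of the equally weighted mean in each direction. Their main term is correct up to a constant, and the remainder is additive.

To our knowledge, neither the sharp comparison of (1) with $S$ as quadratic forms nor the best weights for this comparison have been determined. We solve both problems. The main step is a resolvent inequality of Kantorovich type, in which one planar example is extremal at all frequencies simultaneously. The matrix minimax problem thereby reduces to estimating the mean of a single scalar stationary process.

Several classical ideas are involved. We solve the scalar problem through Grenander's integral equation [3]. Vitale [12] and Adenstedt [1] showed that tapered means improve on the sample mean when a spectral density vanishes at the origin, and our extremal density has a deep trough there when $\kappa$ is large. The Kantorovich constant also appears in the efficiency bounds for least squares that go back to Watson [13].

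Our lower bound for arbitrary estimators uses a symmetrisation in the manner of Hunt and Stein, related to Tyler's observation [11] on equivariant statistics of few points in high dimension. The preprint [16] proves, in its own minimax setting, that convex weights chosen from the trajectory do no better than fixed weights.

Section 2 gives the framework and the three theorems. Section 3 proves the two theorems on Chen's algorithm by means of four lemmas. Section 4 treats the constant gain recursion.

## 2 Moving windows for Chen's procedure

We look for the root of a continuous function $u(\theta)=\mathbb E(U(\theta,Z))$ on $\mathbb R^d$, with $d\ge2$. Let $(Z_n)$ be independent copies of $Z$, and let $\gamma_n=\gamma/(n+1)^\alpha$ with $1/2<\alpha<1$. Let $(\mathcal K_j)$ be compact sets with union $\mathbb R^d$, each contained in the interior of the next. Starting from $\theta_0\in\mathcal K_0$ and $\sigma_0=0$, the algorithm is

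$$
\theta_{n+\frac12}=\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1}),\qquad
(\theta_{n+1},\sigma_{n+1})=\begin{cases}(\theta_{n+\frac12},\sigma_n)&\text{if }\theta_{n+\frac12}\in\mathcal K_{\sigma_n},\\ (\theta_0,\sigma_n+1)&\text{otherwise.}\end{cases}
$$

We write $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$ and $\delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n)$. The iterates are interpolated by setting $\theta_n(s)=\theta_{n+p}$ for $\sum_{i=n}^{n+p-1}\gamma_i\le s<\sum_{i=n}^{n+p}\gamma_i$.

A *window* of length $t>0$ is a finite signed measure $w$ on $[0,t]$ with total mass $1$. We set

$$
\bar\theta_n(w)=\int\theta_n(s)\,w(ds),\qquad \hat w(\omega)=\int e^{i\omega s}\,w(ds).
$$

Formula (1) corresponds to the flat window $w_{\rm flat}(ds)=ds/t$.

### 2.1 Hypotheses

A prime denotes transposition and $\preceq$ the order of quadratic forms. For $v\in\mathbb C^d$ we write $|v|_\Sigma^2=\bar v'\Sigma v$. The first hypothesis collects the assumptions of [8, Theorem 1].

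**Hypothesis 1.**

1. *There is a point $\theta^\star$ with $u(\theta^\star)=0$ and $(\theta-\theta^\star)'u(\theta)>0$ for $\theta\ne\theta^\star$.*
2. *The function $u$ is differentiable at $\theta^\star$, with symmetric positive definite Jacobian $A$.*
3. *For some $\varepsilon>0$, $\sup_n\mathbb E\|\delta M_n\|^{2+\varepsilon}<\infty$. Moreover $\mathbb E(\delta M_n\delta M_n'\mid\mathcal F_{n-1})$ converges in probability to a positive definite matrix $\Sigma$.*
4. *The distances $d(\theta^\star,\partial\mathcal K_j)$ are bounded away from zero.*

The second hypothesis describes what is known about $A$ and $\Sigma$. Fix $0<\lambda<L\le\infty$ and $\kappa>1$.

**Hypothesis 2.** *The spectrum of $A$ lies in $[\lambda,L]$, and $D\preceq\Sigma\preceq\kappa D$ for some symmetric positive definite matrix $D$ commuting with $A$.*

Let $\mathcal C_d(\lambda,L,\kappa)$ be the set of pairs of symmetric positive definite matrices that satisfy Hypothesis 2. Each pair arises from an algorithm satisfying Hypothesis 1, for instance with $U(\theta,Z)=A(\theta-\theta^\star)+Z$ and Gaussian $Z$.

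**Remark 1.** A scalar $D$ gives the pairs for which $\Sigma$ has condition number at most $\kappa$. Our extremal examples are of this kind, so all the results also hold for this smaller class. In least squares regression one may instead take $D$ proportional to $A$. Then $\kappa$ is the ratio of the largest to the smallest conditional variance of the errors.

Put $a=1/\lambda$ and $b=1/L$, so that $0\le b<a$. Let $\nu$ be the unique solution in $(a,\infty)$ of

$$
\nu-\frac{ab}{\nu}=(a-b)\,\frac{\kappa+1}{2\sqrt\kappa}, \tag{2}
$$

and define

$$
\chi_a=\operatorname{artanh}\frac a\nu,\qquad \chi_b=\operatorname{artanh}\frac b\nu,\qquad
f(\omega)=\frac{1+\nu^2\omega^2}{(1+a^2\omega^2)(1+b^2\omega^2)}. \tag{3}
$$

### 2.2 Main results

Under Hypothesis 1, $(\bar\theta_n(w)-\theta^\star)/\sqrt{\gamma_n}$ converges in law to $\mathcal N(0,V_w)$, where $V_w$ depends only on $w$, $A$ and $\Sigma$ (Lemma 1). We study

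$$
Q(w)=\sup\left\{\frac{c'V_wc}{c'A^{-1}\Sigma A^{-1}c}\ ;\ (A,\Sigma)\in\mathcal C_d(\lambda,L,\kappa),\ c\in\mathbb R^d\setminus\{0\}\right\}.
$$

This is the best constant in the inequality $V_w\preceq Q(w)\,S$.

The window contains about $t/\gamma_n$ iterates, and the Polyak–Juditsky covariance for this number of observations is $\gamma_nS/t$. Thus $tQ(w)$ is the factor by which the variance exceeds that benchmark in the worst direction.

#### 2.2.1 The worst case for a given window

**Theorem 1.** *For every $t>0$ and every window $w$ of length $t$,*

$$
Q(w)=\frac1{2\pi}\int_{\mathbb R}|\hat w(\omega)|^2f(\omega)\,d\omega. \tag{4}
$$

*If $L<\infty$, the supremum is attained at a triple $(A,\Sigma,c)$ that depends on neither $w$ nor $t$. For the flat window,*

$$
tQ(w_{\rm flat})=1+\frac{(\nu^2-a^2)\,a\,(1-e^{-t/a})-(\nu^2-b^2)\,b\,(1-e^{-t/b})}{(a^2-b^2)\,t}, \tag{5}
$$

*where the second term of the numerator is zero if $b=0$.*

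**Remark 2.** Let $M\succeq0$ commute with $A$. Writing (1) in a common eigenbasis shows that $\operatorname{tr}(M\hat V)\le\operatorname{tr}(MS)/t$ for every $\Sigma$. The loss in (5) is therefore invisible in the squared error ($M=I$) and in the excess risk ($M=A$). It matters for a confidence interval on $c'\theta^\star$: an interval computed from $S$ can be too short by the factor $\sqrt{tQ(w_{\rm flat})}$.

#### 2.2.2 The minimax window

Set $\eta=\frac t{2\nu}+\chi_a+\chi_b$ and consider the positive measure on $[0,t]$

$$
\mu(ds)=\left(1-\frac{\cosh\big((s-t/2)/\nu\big)}{\cosh\chi_a\,\cosh\chi_b\,\cosh\eta}\right)ds+\frac{ab}{\nu}\tanh\eta\,(\delta_0+\delta_t)(ds). \tag{6}
$$

**Theorem 2.** *The total mass of $\mu$ is*

$$
t_\star=t+\frac2\lambda+\frac2L-2\nu\tanh\eta. \tag{7}
$$

*Among all windows of length $t$, the measure $w_\star=\mu/t_\star$ is the unique minimiser of $Q$, and $Q(w_\star)=1/t_\star$.*

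The comparison is simplest when no upper bound on $A$ is imposed. The atoms in (6) then disappear.

**Corollary 1.** *Let $L=\infty$. Then*

$$
tQ(w_{\rm flat})=1+\frac{(\kappa-1)^2}{4\kappa}\,\frac{1-e^{-\lambda t}}{\lambda t},
\qquad
t-\frac{(\sqrt\kappa-1)^2}{\lambda\sqrt\kappa}\le t_\star\le t .
$$

*Now let $\kappa\to\infty$, with $t$ depending on $\kappa$.*

1. *We have $tQ(w_{\rm flat})\to1$ if and only if $\lambda t/\kappa\to\infty$.*
2. *We have $tQ(w_\star)\to1$ if and only if $\lambda t/\sqrt\kappa\to\infty$. More precisely, if $\lambda t/\sqrt\kappa\to z\in[0,\infty]$, then $t_\star/t\to1-(\tanh z)/z$, extended by continuity at $0$ and $\infty$.*

For example, take $\kappa=10^4$ and require $tQ\le1.1$. The flat window needs $\lambda t\approx25000$, and the minimax window needs $\lambda t\approx1080$.

**Remark 3.** Most of the gain is available without knowing $\lambda$ or $\kappa$. For $L=\infty$ we have $f(\omega)\le1+\kappa\omega^2/(4\lambda^2)$. By (4) and Plancherel's identity, the parabolic window $w(ds)=6s(t-s)t^{-3}ds$ therefore satisfies

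$$
tQ(w)\le\frac65+\frac{3\kappa}{(\lambda t)^2}.
$$

In the limit of Corollary 1 with $z>0$, this is within a factor $6/5$ of the optimum. Indeed, $z\coth z\le1+z^2/3$ gives $z/(z-\tanh z)\ge1+3/z^2$.

#### 2.2.3 Constant gain and arbitrary estimators

Theorems 1 and 2 concern limiting variances and deterministic weights. For the linear recursion with constant gain, we can work at finite sample size and consider all estimators. Let $(\theta_j)_{j\in\mathbb Z}$ be the stationary solution of

$$
\theta_{j+1}=\theta_j-\gamma\big(A(\theta_j-\theta^\star)+Z_{j+1}\big),\qquad Z_j\ \text{independent with law }\mathcal N(0,\Sigma), \tag{8}
$$

where $\gamma\lambda<1$ and $(A,\Sigma)\in\mathcal C_d(\lambda,1/\gamma,\kappa)$.

An *estimator* $T$ is any measurable $\mathbb R^d$-valued function of $(\theta_1,\dots,\theta_m)$. It may depend on $\gamma$, $\lambda$ and $\kappa$, but not on $A$, $\Sigma$ or $\theta^\star$. Its risk is

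$$
\mathcal R(T)=\sup_{\theta^\star,\,(A,\Sigma),\,c\ne0}\ \frac{\mathbb E\big[(c'(T-\theta^\star))^2\big]}{c'A^{-1}\Sigma A^{-1}c}.
$$

**Theorem 3.** *In the model (8), take $a=\frac1{\gamma\lambda}-\frac12$ and $b=\frac12$ in (2) and (3). For $1\le j\le m$, let*

$$
\mu_j=1-\frac{\cosh\chi_b\,\cosh\big((2j-m-1)\chi_b\big)}{\cosh\chi_a\,\cosh(m\chi_b+\chi_a)},\qquad
m_\star=m+2a-2\nu\tanh(m\chi_b+\chi_a).
$$

1. *The equally weighted mean has risk*
$$
\frac1m+\frac{(\nu^2-a^2)\big(1-(1-\gamma\lambda)^m\big)}{a\,m^2}.
$$
2. *The numbers $\mu_j$ are positive and sum to $m_\star$. The estimator $m_\star^{-1}\sum_j\mu_j\theta_j$ has risk $1/m_\star$. Any other deterministic weights summing to one give a larger risk.*
3. *Every estimator $T$ satisfies*
$$
\mathcal R(T)\ge\left(1-\frac m{\lfloor d/2\rfloor}\right)\frac1{m_\star}.
$$

*In particular, for fixed $m$, the minimax risk over all estimators tends to $1/m_\star$ as $d\to\infty$.*

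## 3 Proofs of Theorems 1 and 2

### 3.1 Technical lemmas

**Lemma 1.** *Under Hypothesis 1, for every window $w$, $(\bar\theta_n(w)-\theta^\star)/\sqrt{\gamma_n}$ converges in law to $\mathcal N(0,V_w)$. For $h\in\mathbb R^d$ and $c=Ah$,*

$$
c'V_wc=\frac1{2\pi}\int_{\mathbb R}|\hat w(\omega)|^2\,\big|(I+i\omega A^{-1})^{-1}h\big|_\Sigma^2\,d\omega,\qquad c'Sc=|h|^2_\Sigma .
$$

In the next two lemmas, $0\le b<a$ are arbitrary, and $\nu$ and $f$ are given by (2) and (3).

**Lemma 2 (resolvent inequality).** *Let $X$ be a real symmetric matrix with spectrum in $[b,a]$. Assume that $D\preceq\Sigma\preceq\kappa D$, where $D$ is symmetric positive definite and commutes with $X$. Then, for all $h\in\mathbb R^d$ and $\omega\in\mathbb R$,*

$$
\big|(I+i\omega X)^{-1}h\big|_\Sigma^2\le f(\omega)\,|h|_\Sigma^2. \tag{9}
$$

**Lemma 3.** *Let $r=\frac{\kappa-1}{\kappa+1}$ and*

$$
X_0=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}1&r\\r&1\end{pmatrix}.
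$$

*The matrix $\Sigma_0$ has condition number $\kappa$. There is $h_0\in\mathbb R^2\setminus\{0\}$ such that $(X_0,\Sigma_0,h_0)$ gives equality in (9) for every $\omega$.*

For the last lemma, we expand $f$ in partial fractions:

$$
f(\omega)=\frac{p_a}{1+a^2\omega^2}+\frac{p_b}{1+b^2\omega^2},\qquad
p_a=-\frac{\nu^2-a^2}{a^2-b^2},\quad p_b=\frac{\nu^2-b^2}{a^2-b^2}. \tag{10}
$$

The coefficients satisfy

$$
p_a+p_b=1,\qquad p_a\cosh^2\chi_a+p_b\cosh^2\chi_b=0. \tag{11}
$$

For $x>0$ let $k_x(s)=e^{-|s|/x}/(2x)$, and let $k_0=\delta_0$. The Fourier transform of $k_x$ is $(1+x^2\omega^2)^{-1}$.

**Lemma 4.** *The measure (6) has mass (7), and $(p_ak_a+p_bk_b)*\mu=1$ on $[0,t]$.*

### 3.2 Proofs of the lemmas

The only fact about Chen's algorithm that we use is its functional central limit theorem.

**Proposition 1** ([8, Theorem 1]). *Under Hypothesis 1, for every $t>0$, the processes $(\theta_n(\cdot)-\theta^\star)/\sqrt{\gamma_n}$ converge in law, in the Skorokhod space on $[0,t]$, to the stationary Ornstein–Uhlenbeck process*

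$$
\Delta(s)=\int_{-\infty}^se^{-A(s-v)}\,dW(v),
$$

*where $W$ is a Wiener process with covariance $\Sigma$.*

In [8], the iterate $\theta_{n+p}$ is normalised by $\sqrt{\gamma_{n+p}}$. The two normalisations are equivalent, because $p=O(n^\alpha)$ on $[0,t]$ and hence $\gamma_{n+p}/\gamma_n\to1$ uniformly.

#### 3.2.1 Proof of Lemma 1

Skorokhod convergence to a continuous path is uniform. The map $x\mapsto\int x\,dw$ is therefore continuous at almost every path of $\Delta$. By Proposition 1, the normalised average converges in law to the centred Gaussian vector $\int\Delta\,dw$.

We have $c'\int\Delta\,dw=\int F(v)'\,dW(v)$, where

$$
F(v)=\int\mathbf 1_{s\ge v}\,e^{-A(s-v)}c\;w(ds).
$$

The Fourier transform of $F$ is $\hat w(\omega)(A+i\omega I)^{-1}c=\hat w(\omega)(I+i\omega A^{-1})^{-1}h$. The variance formula follows from the Itô isometry and Plancherel's identity. The identity $c'Sc=|h|_\Sigma^2$ is immediate. ∎

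#### 3.2.2 Proof of Lemma 2

The case $\omega=0$ is trivial, so let $\omega\ne0$. Choose an orthonormal basis in which $X=\operatorname{diag}(x_j)$ and $D$ is diagonal. Put

$$
G=(1+i\omega a)(1+i\omega b),\qquad g_j=\frac G{1+i\omega x_j},\qquad R=1+\nu^2\omega^2 .
$$

For complex numbers $g$ and $z$, write $[g,z]=R-\operatorname{Re}(g\bar z)$. After multiplication by $|G|^2$, inequality (9) becomes

$$
\sum_{j,k}\Sigma_{jk}h_jh_k\,[g_j,g_k]\ge0. \tag{12}
$$

**Reduction to a scalar inequality.** We claim that (12) holds if there is $z\in\mathbb C$ such that

$$
[z,z]>0\qquad\text{and}\qquad\kappa\,[g_j,g_j]\ge(\kappa-1)\frac{[g_j,z]^2}{[z,z]}\quad\text{for all }j. \tag{13}
$$

Given such a $z$, set $v_j=[g_j,z]/\sqrt{[z,z]}$ and $P_{jk}=v_jv_k-[g_j,g_k]$.

The bracket $[g,z]$ is the Lorentz product, of signature $(1,2)$, of the vectors $(\sqrt R,g)$ and $(\sqrt R,z)$ of $\mathbb R\times\mathbb C$. Since $[z,z]>0$, this product is negative definite on the orthogonal complement of $(\sqrt R,z)$. The matrix $-P$ is the Gram matrix of the projections of the vectors $(\sqrt R,g_j)$ on that complement. Hence $P\succeq0$.

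By (13), $P_{jj}\le v_j^2/\kappa$. Write $P$ as a sum of positive semidefinite matrices of rank one, and apply $\Sigma\preceq\kappa D$ to each. Together with $D\preceq\Sigma$, this gives

$$
\sum_{j,k}\Sigma_{jk}h_jh_kP_{jk}\le\kappa\sum_jD_{jj}h_j^2P_{jj}\le\sum_jD_{jj}h_j^2v_j^2\le\sum_{j,k}\Sigma_{jk}h_jh_kv_jv_k ,
$$

which is (12).

**Choice of $z$.** Let $\phi=(\chi_a+\chi_b)/2$, $\delta=(\chi_a-\chi_b)/2$ and $\rho=\tanh\phi$. By (2),

$$
\tanh2\delta=\frac{\nu(a-b)}{\nu^2-ab}=\frac{2\sqrt\kappa}{\kappa+1}.
$$

Therefore $\tanh\delta=\kappa^{-1/2}$, $\cosh^2\delta=\kappa/(\kappa-1)$ and $\sinh^2\delta=1/(\kappa-1)$. For every real $y$ we have

$$
\kappa(\nu^2-y^2)-(\kappa-1)\frac{(\nu-\rho y)^2}{1-\rho^2}=C\,(a-y)(y-b),\qquad C=\kappa+(\kappa-1)\sinh^2\phi . \tag{14}
$$

Indeed, the two sides are quadratic polynomials with the same leading coefficient. At the points $y=\nu\tanh(\phi\pm\delta)$, which are $a$ and $b$, we have

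$$
\frac{(\nu-\rho y)^2}{(1-\rho^2)(\nu^2-y^2)}=\cosh^2\delta,
$$

so the left side vanishes there too.

Since $b\ge0$, we have $\phi\ge\delta$, and thus $C\ge\kappa+1$. We take

$$
z=1+i\omega\rho\nu,\qquad\text{so that}\qquad[z,z]=\omega^2\nu^2(1-\rho^2)>0 .
$$

**Verification of (13).** Let $x\in[b,a]$ and write $g=G/(1+i\omega x)=1+\zeta+i\omega y$, with $\zeta$ and $y$ real. Direct computation gives

$$
\zeta=\frac{\omega^2(a-x)(x-b)}{1+\omega^2x^2}\ge0 .
$$

The real part of the identity $G\bar g=(1+i\omega x)|g|^2$ is

$$
(1-\omega^2ab)(1+\zeta)+\omega^2(a+b)y=(1+\zeta)^2+\omega^2y^2 .
$$

Rearranging, we obtain

$$
\omega^2(a-y)(y-b)=\zeta\,(1+\zeta+\omega^2ab)\ge\zeta+\zeta^2 .
$$

We also have

$$
[g,g]=\omega^2(\nu^2-y^2)-2\zeta-\zeta^2,\qquad[g,z]=\omega^2\nu(\nu-\rho y)-\zeta .
$$

Multiplying (14) by $\omega^2$ therefore yields

$$
\kappa\big([g,g]+2\zeta+\zeta^2\big)-(\kappa-1)\frac{([g,z]+\zeta)^2}{[z,z]}\ge(\kappa+1)(\zeta+\zeta^2). \tag{15}
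$$

Because $x\ge b$, we have $|g|^2\le1+\omega^2a^2\le R$, that is, $[g,g]\ge0$. It follows that

$$
2[g,z]=[g,g]+[z,z]+|g-z|^2\ge[z,z],
$$

and hence $([g,z]+\zeta)^2\ge[g,z]^2+\zeta\,[z,z]$. Inserting this in (15) gives

$$
\kappa[g,g]-(\kappa-1)\frac{[g,z]^2}{[z,z]}\ge(\kappa+1)(\zeta+\zeta^2)-\kappa(2\zeta+\zeta^2)+(\kappa-1)\zeta=\zeta^2\ge0 .
$$

This proves (13). ∎

#### 3.2.3 Proof of Lemma 3

The eigenvalues of $\Sigma_0$ are $1\pm r$, and their ratio is $\kappa$. With $G$ as above and $Y=\operatorname{diag}(b,a)$, we have $G(I+i\omega X_0)^{-1}=I+i\omega Y$. For real $h$, it follows that

$$
|G|^2\,\big|(I+i\omega X_0)^{-1}h\big|^2_{\Sigma_0}=|h|_{\Sigma_0}^2+\omega^2|Yh|_{\Sigma_0}^2 .
$$

It is therefore enough to find $h_0\ne0$ with $|Yh_0|^2_{\Sigma_0}=\nu^2|h_0|^2_{\Sigma_0}$. Now

$$
\begin{aligned}
\det(\nu^2\Sigma_0-Y\Sigma_0Y)&=(\nu^2-a^2)(\nu^2-b^2)-r^2(\nu^2-ab)^2\\
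&=(1-r^2)(\nu^2-ab)^2-\nu^2(a-b)^2 .
\end{aligned}
$$

This vanishes by (2), since $1-r^2=4\kappa/(\kappa+1)^2$. We take for $h_0$ any nonzero vector in the kernel. ∎

#### 3.2.4 Proof of Lemma 4

Translate the window to $[-t/2,t/2]$. The measure $\mu$ then has density $1-B\cosh(s/\nu)$ and an atom of mass $J$ at each end, where

$$
B=(\cosh\chi_a\cosh\chi_b\cosh\eta)^{-1},\qquad J=\frac{ab}\nu\tanh\eta .
$$

Expanding $\sinh(t/2\nu)=\sinh(\eta-\chi_a-\chi_b)$, we find

$$
B\sinh\frac t{2\nu}=\Big(1+\frac{ab}{\nu^2}\Big)\tanh\eta-\frac{a+b}\nu .
$$

The mass $t-2\nu B\sinh(t/2\nu)+2J$ is thus equal to (7).

For $x\in\{a,b\}$, we claim that $k_x*\mu$ coincides on $[-t/2,t/2]$ with

$$
\varphi_x(s)=1-B\cosh^2\chi_x\,\cosh(s/\nu).
$$

If $x=b=0$, this is immediate because $J=0$.

If $x>0$, then $k_x*\mu$ is the only bounded solution on $\mathbb R$ of $\varphi-x^2\ddot\varphi=\mu$, in the sense of distributions. Extend $\varphi_x$ outside the window by $\varphi_x(t/2)\,e^{-(|s|-t/2)/x}$. Then $\varphi_x-x^2\ddot\varphi_x$ vanishes outside the window. Inside, it equals $1-B\cosh(s/\nu)$, because $(1-x^2/\nu^2)\cosh^2\chi_x=1$. At each end it has an atom of mass

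$$
x\varphi_x(t/2)+x^2\dot\varphi_x(t/2-)=x\left(1-B\cosh\chi_x\,\cosh\Big(\frac t{2\nu}+\chi_x\Big)\right).
$$

For $x=a$, this mass is

$$
a\left(1-\frac{\cosh(\eta-\chi_b)}{\cosh\chi_b\cosh\eta}\right)=a\tanh\chi_b\tanh\eta=J ,
$$

and the computation for $x=b$ is symmetric. The claim follows.

Finally, (11) gives $p_a\varphi_a+p_b\varphi_b=1$ on the window. ∎

### 3.3 End of the proofs

**Proof of Theorem 1.** Lemmas 1 and 2, with $X=A^{-1}$, show that $Q(w)$ is at most the right side of (4).

If $L<\infty$, Lemma 3 gives equality for $A=X_0^{-1}$, $\Sigma=\Sigma_0$ and $c=Ah_0$. When $d>2$, we complete $A$ by a block $\lambda I$, $\Sigma$ by a block $I$, and $c$ by zeros.

If $L=\infty$, the class contains $\mathcal C_d(\lambda,L_1,\kappa)$ for every finite $L_1>\lambda$. The corresponding functions (3) converge pointwise to $f$ as $L_1\to\infty$. Fatou's lemma then gives the lower bound.

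Formula (5) follows from (10) and the identity

$$
\int_0^t(k_x*\mathbf 1_{[0,t]})(s)\,ds=t-x(1-e^{-t/x}). \qquad ∎
$$

**Proof of Theorem 2.** Define the scalar product

$$
\langle w_1,w_2\rangle_f=\frac1{2\pi}\int\hat w_1\,\overline{\hat w_2}\,f\,d\omega ,
$$

so that $Q(w)=\|w\|_f^2$ by Theorem 1. For every window $w$ with $Q(w)<\infty$, Lemma 4 gives

$$
\langle w,\mu\rangle_f=\int\big((p_ak_a+p_bk_b)*\mu\big)\,dw=1 .
$$

When $b>0$, the first equality follows from Fubini's theorem, since $f$ is integrable. When $b=0$, we have $1\le f\le\nu^2/a^2$. In that case $Q(w)<\infty$ means that $w$ has a square integrable density, and the equality is Plancherel's identity.

In both cases $Q(w_\star)$ is finite. Hence $\langle w,w_\star\rangle_f=\|w_\star\|_f^2=1/t_\star$, and

$$
Q(w)=\frac1{t_\star}+\|w-w_\star\|_f^2 .
$$

Since $f>0$, the last term vanishes only for $w=w_\star$. ∎

**Proof of Corollary 1.** Here $b=0$ and $\nu=(\kappa+1)/(2\lambda\sqrt\kappa)$. The statements on the flat window follow from (5).

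Equation (7) gives $t_\star\ge t-2(\nu-a)$, which is the stated lower bound. It can also be written

$$
\frac{t_\star}t=\int_0^1\tanh^2\Big(\frac{ts}{2\nu}+\chi_a\Big)\,ds\le1 .
$$

As $\kappa\to\infty$, we have $\chi_a\to0$ and $t/(2\nu)\sim\lambda t/\sqrt\kappa$. If this last quantity tends to $z$, dominated convergence gives the limit $1-(\tanh z)/z$. This limit equals $1$ only for $z=\infty$, and the equivalence follows by passing to subsequences. ∎

## 4 Proof of Theorem 3

In this section $a=\frac1{\gamma\lambda}-\frac12$ and $b=\frac12$. We also set $q=1-\gamma\lambda=\frac{2a-1}{2a+1}$.

**The risk of deterministic weights.** The stationary solution of (8) is

$$
\theta_j-\theta^\star=-\gamma\sum_{l\ge0}(I-\gamma A)^lZ_{j-l}.
$$

The matrix $X=(\gamma A)^{-1}-\frac12I$ has its spectrum in $[b,a]$. For $|\omega|<\pi$ and $\Omega=2\tan(\omega/2)$, we have

$$
(\gamma A)^{-1}\big(I-e^{-i\omega}(I-\gamma A)\big)=e^{-i\omega/2}\cos(\omega/2)\,(I+i\Omega X).
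$$

For $c=Ah$, the spectral density of $(c'\theta_j)_j$ with respect to $d\omega/2\pi$ is therefore

$$
(1+\Omega^2/4)\,\big|(I+i\Omega X)^{-1}h\big|_\Sigma^2 .
$$

By Lemma 2 and (10), it is at most $c'Sc$ times

$$
(1+\Omega^2/4)f(\Omega)=p_b+\frac{p_a}{1+4(a^2-\frac14)\sin^2(\omega/2)}. \tag{16}
$$

By Lemma 3, equality holds at every frequency for $A_0=\operatorname{diag}(\lambda,1/\gamma)$, $\Sigma_0$ and $c_0=A_0h_0$. For $d>2$ this example is completed as in Section 3.3.

The function multiplying $p_a$ in (16) is the Fourier series of $k(j)=q^{|j|}/(2a)$. Define the $m\times m$ matrix

$$
\Gamma_{ij}=p_b\,\mathbf 1_{i=j}+p_a\,k(i-j).
$$

It is positive definite because (16) is positive. We have proved that, for all weights summing to one,

$$
\mathcal R\Big(\sum_jw_j\theta_j\Big)=w'\Gamma w. \tag{17}
$$

Statement 1 now follows from

$$
\sum_{i,j=1}^mk(i-j)=m-\frac{a^2-\frac14}{a}\,(1-q^m).
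$$

**The optimal weights.** Extend $(\mu_j)$ by zero to $\mathbb Z$. Then $k*\mu$ is the only bounded solution of

$$
\varphi_j-(a^2-\tfrac14)(\varphi_{j+1}-2\varphi_j+\varphi_{j-1})=\mu_j,\qquad j\in\mathbb Z. \tag{18}
$$

For $0\le j\le m+1$, put

$$
\varphi_j=1-B_1\cosh\big((2j-m-1)\chi_b\big),\qquad B_1=\frac{\cosh\chi_a}{\cosh\chi_b\,\cosh(m\chi_b+\chi_a)} .
$$

Since $4\sinh^2\chi_b=(\nu^2-\frac14)^{-1}$, we have

$$
1-4(a^2-\tfrac14)\sinh^2\chi_b=\frac{\nu^2-a^2}{\nu^2-\frac14}=\frac{\cosh^2\chi_b}{\cosh^2\chi_a}.
$$

Thus (18) holds for $1\le j\le m$. Using $2a\tanh\chi_b=\tanh\chi_a$, we also get

$$
\tfrac12(\varphi_{m+1}+\varphi_m)+a(\varphi_{m+1}-\varphi_m)=1-B_1\frac{\cosh\chi_b\,\cosh(m\chi_b+\chi_a)}{\cosh\chi_a}=0 .
$$

This says that $\varphi_{m+1}=q\varphi_m$. By symmetry, $\varphi_0=q\varphi_1$. Extending $\varphi$ geometrically with ratio $q$ on both sides gives a bounded solution of (18), so $\varphi=k*\mu$.

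By (11), $p_b\mu_j+p_a\varphi_j=1$ for $1\le j\le m$. In other words,

$$
\Gamma\mu=\mathbf 1, \tag{19}
$$

where $\mathbf 1$ is the vector of ones.

The $\mu_j$ are positive because $\chi_b<\chi_a$ and $|2j-m-1|<m$. Their sum is

$$
m-\coth\chi_b\,\frac{\sinh(m\chi_b)}{\cosh\chi_a\,\cosh(m\chi_b+\chi_a)}=m-2\nu\big(\tanh(m\chi_b+\chi_a)-\tanh\chi_a\big)=m_\star .
$$

For weights summing to one, (19) gives

$$
w'\Gamma w=\frac1{m_\star}+\Big(w-\frac\mu{m_\star}\Big)'\,\Gamma\,\Big(w-\frac\mu{m_\star}\Big).
$$

Together with (17), this proves statement 2.

**Arbitrary estimators.** Let $N=\lfloor d/2\rfloor$. We may assume that $N>m$ and $\mathcal R(T)<\infty$. Normalise $c_0$ to unit length and put $s_0=c_0'A_0^{-1}\Sigma_0A_0^{-1}c_0$.

Let $(A,\Sigma)$ be block diagonal with $N$ copies of $(A_0,\Sigma_0)$, and one scalar block $(\lambda,1)$ if $d$ is odd. Let $c_1,\dots,c_N$ be the copies of $c_0$ in the $N$ blocks. Let $(Y_1,\dots,Y_m)$ be the stationary window of (8) for this pair and $\theta^\star=0$. The vectors $(c_l'Y_j)_{j\le m}$, for $1\le l\le N$, are independent with law $\mathcal N(0,s_0\Gamma)$.

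Take $\vartheta\sim\mathcal N(0,\tau^2I)$ independent of $Y$, and put $x=(x_1,\dots,x_m)$ with $x_j=\vartheta+Y_j$. Let $O$ be an orthogonal matrix. Conditionally on $\vartheta$, the family $Ox=(Ox_1,\dots,Ox_m)$ is the window for the admissible parameters $(OAO',O\Sigma O',O\vartheta)$. The definition of the risk, applied in the direction $Oc$, gives

$$
\mathbb E\big[(c'(O'T(Ox)-\vartheta))^2\big]\le\mathcal R(T)\,c'Sc\qquad\text{for all }c\in\mathbb R^d. \tag{20}
$$

Define

$$
\bar T(x)=\int O'T(Ox)\,dO,
$$

where $dO$ is the Haar probability on the orthogonal group. By (20) and Fubini's theorem, this integral converges absolutely almost surely. Jensen's inequality then gives

$$
\mathbb E\sum_{l=1}^N\big(c_l'(\bar T(x)-\vartheta)\big)^2\le Ns_0\,\mathcal R(T). \tag{21}
$$

Let $H$ be the orthogonal map equal to $I$ on the span of $x_1,\dots,x_m$ and to $-I$ on its orthogonal complement. The change of variable $O\mapsto OH$ shows that $\bar T(x)=H\bar T(x)$. Hence $\bar T(x)$ belongs to that span, and the sum in (21) is at least

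$$
\min_{v\in\mathbb R^m}\ \sum_{l=1}^N\Big(c_l'\vartheta-\sum_{j=1}^mv_j\,c_l'x_j\Big)^2. \tag{22}
$$

The $N$ vectors $(c_l'\vartheta,c_l'x_1,\dots,c_l'x_m)$ are independent and have the same centred Gaussian law. Thus $c_l'\vartheta$ is a fixed linear combination of the $c_l'x_j$, plus an independent Gaussian error of variance

$$
\big(\tau^{-2}+\mathbf 1'(s_0\Gamma)^{-1}\mathbf 1\big)^{-1}=\big(\tau^{-2}+m_\star/s_0\big)^{-1},
$$

where we have used (19).

Conditionally on all the $c_l'x_j$, expression (22) is the squared distance from the vector of these $N$ errors to a fixed subspace of dimension at most $m$. Its expectation is therefore at least $(N-m)(\tau^{-2}+m_\star/s_0)^{-1}$. Comparing with (21) and letting $\tau\to\infty$, we obtain

$$
N\,\mathcal R(T)\ge\frac{N-m}{m_\star},
$$

which is statement 3. ∎

## 5 Conclusion

When $A$ and $\Sigma$ do not commute, the second term of (1) can dominate the first in some directions. If only a lower bound $\lambda$ on $A$ is known, this can persist up to window lengths of order $\kappa/\lambda$. Tapering the window reduces this scale to $\sqrt\kappa/\lambda$, and no deterministic weights do better than (6).

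The results have three limitations. The symmetry of $A$ is used in Lemma 2. For Chen's algorithm, the statements concern the limit law as $n\to\infty$ with the problem and the window fixed. Optimality among all estimators is proved only for the model (8), and it is informative only when $m<\lfloor d/2\rfloor$. We have not determined how much can be gained in low dimension by estimating $A$ from the window.
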